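\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\vt}{\vartheta}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\convl}{\xrightarrow[N\to\infty]{\mathrm{law}}}

\begin{document}

\title{Sharp sampling conditions for volatility-robust drift estimation of
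the threshold Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The quasi-likelihood estimator of the drift of a threshold
Ornstein-Uhlenbeck process makes no use of the volatility. It is
asymptotically normal when the horizon $T\to\infty$ and the lag $\Delta$
satisfy $T\Delta\to0$. We determine how far this condition can be relaxed by
estimators that remain valid under small adapted perturbations of the
volatility. The thresholds are known, the drift parameters change at each of
them, and the two unbounded regimes are mean reverting. In high frequency,
the continuous time limit law can be retained if and only if
$\Delta\log T\to0$. With one threshold, the speed $\sqrt T$ can be retained
if and only if $\Delta\log T$ is bounded. In between, we find the exact local
minimax bound. At a fixed lag, in the limit of small perturbations, the local
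minimax exponent for an unbounded regime with mean reversion coefficient $a$
is $1/(1+e^{2a\Delta})$ instead of $1/2$, and a bounded regime with drift
jumps at both ends is not identified. The lower bounds do not apply to an
exactly specified volatility. They come from a perturbation of the volatility
which exactly cancels a change of drift in the law of the next observation.
\end{abstract}

\bigskip
\noindent\textbf{AMS 2020:} primary: 62M05; secondary: 62C20; 62F35; 60J60.

\section{Introduction}

Let $r_1<\dots<r_d$, $d\ge1$, be known thresholds. They cut the line into the
regimes $I_0=(-\infty,r_1)$, $I_j=[r_j,r_{j+1})$ for $0<j<d$, and
$I_d=[r_d,\infty)$. The threshold Ornstein-Uhlenbeck (OU) process solves
\begin{equation}\label{eq:ref}
X_t=X_0+\int_0^t f_\theta(X_s)\vd s+\int_0^t\sigma(X_s)\vd W_s,\qquad t\ge0,
\end{equation}
where $\theta=(\theta_j)_{j=0}^d$, $\theta_j=(a_j,b_j)$, and
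\[
f_\theta(x)=b_j-a_jx,\qquad \sigma(x)=\sigma_j>0\qquad\text{for }x\in I_j.
\]
We assume throughout that $a_0>0$ and $a_d>0$. The equation is well posed
\cite{LeGall}, and its solution is ergodic, with stationary density
$\mu(x)\propto\sigma(x)^{-2}\exp(\int_0^x2f_\theta/\sigma^2)$.

The process is observed at the times $t_k=k\Delta$, $k=0,\dots,N$, and
$T=N\Delta\to\infty$. Mazzonetto and Pigato \cite{MP} proved that, if
$T\Delta\to0$, the discretized quasi-maximum likelihood estimator (QMLE) of
$\theta$ satisfies the same central limit theorem (CLT) as the maximum
likelihood estimator from a continuous record. We ask how far this sampling
condition can be relaxed.

Quasi-likelihood was brought to threshold diffusions by Su and Chan
\cite{SuChan} because the form of the volatility is often unknown. We ask the
same robustness of any competing estimator. Accordingly, we let the data come
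from
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^t f_\vt(X_s)\vd s+\int_0^t\varsigma_s\vd W_s,
\qquad \varsigma_s^2=\sigma(X_s)^2(1+v_s),
\end{equation}
where $\vt$ is the parameter to be estimated and $v$ is an unknown, uniformly
small, adapted process. The CLT of \cite{MP} persists when the size of $v$
tends to zero, however slowly (Theorem~\ref{th:upper}). Suppose that the
drift parameters do change at every threshold. For estimators which are valid
uniformly over such perturbations, our results are as follows.
\begin{itemize}
\item Let $\Delta\to0$ and $\Delta\log T\to\kappa$. The local minimax risk is
given by the continuous time Fisher information, computed after deleting from
each regime $I_j$ the points within distance $\sigma_j\sqrt\kappa$ of a
threshold (Theorems~\ref{th:upper} and~\ref{th:lower}). Hence
\emph{the condition $T\Delta\to0$ can be relaxed to $\Delta\log T\to0$, and no
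further}.
\item Let $\Delta$ be fixed and $j\in\{0,d\}$. In the limit of small
perturbations, the best polynomial speed for estimating $\vt_j$ near $\theta$
is $T^{1/(1+e^{2a_j\Delta})}$ (Theorem~\ref{th:fixed}).
\item Let $0<j<d$, and let the drift jump at both ends of $I_j$. At every lag,
a whole disc of values of $\vt_j$ is compatible with one and the same law of
the observations. Its radius is
$\exp(-(1+o(1))|I_j|^2/(8\sigma_j^2\Delta))$ as $\Delta\to0$
(Theorem~\ref{th:ident}).
\end{itemize}

These limits are caused by the threshold. If the drift is affine, the
conditional mean of the next observation is free of the volatility and
identifies the drift at any lag. With a threshold, the volatility acts on that
mean through the paths which reach the threshold between two observations. We
show that this action can be used to reproduce the entire transition law
exactly (Proposition~\ref{prop:comp}). Roughly, a change of drift of size
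$\varepsilon$ can be hidden from every starting point whose crossing
probability is much larger than $\varepsilon$. At distance $D$ from a
threshold this probability is about $e^{-D^2/(2\sigma_j^2\Delta)}$, which
equals $T^{-1/2}$ when $D=\sigma_j\sqrt{\Delta\log T}$.

\paragraph{Literature review.}
Inference for threshold diffusions from a continuous record is developed in
\cite{Kutoyants,SuChan,LP}. After \cite{MP}, asymptotic normality of
discretized estimators was obtained by Han and Zhang \cite{HanZhang} under
$T\Delta\log\log(1/\Delta)\to0$, and by Mazzonetto and Nieto \cite{MN}, for
threshold CKLS processes, under $T\Delta\to0$. These conditions are
sufficient ones for particular estimators. We know of no earlier necessary
sampling condition for volatility-robust estimation in these models.

More can be done if the volatility model is trusted. For a known constant
volatility and one threshold, the moment estimators of Hu and Xi \cite{HuXi}
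have speed $\sqrt N$ at any fixed lag. For smooth parametric diffusions, see
the higher order contrasts of Kessler \cite{Kessler} and the efficiency bound
of Gobet \cite{Gobet}. Gobet, Hoffmann and Rei\ss{} \cite{GHR} recover both
coefficients of a reflected time-homogeneous diffusion at a fixed lag. The
volatility-free identification of an affine drift was used by A\"it-Sahalia
\cite{AS}, and our estimator applies it away from the thresholds.

The closest construction to ours that we know is due to Brigo and Mercurio
\cite{BM}. They alter the drift between the points of a grid, so that
processes with different volatilities have the law of a geometric Brownian
motion on the grid. We need the converse operation, with a prescribed drift
and a small change of volatility, and this is impossible for affine drifts.
Solving a forward equation for the diffusion coefficient is the idea behind
Dupire's formula \cite{Dupire}. We also use the superposition principle of
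Trevisan \cite{Trevisan} and the total positivity theorem of Karlin and
McGregor \cite{KM}.

\paragraph{Outline.}
Section~\ref{sec:main} contains the results, and Section~\ref{sec:appl} relates
them to the test and the data of \cite{MP}. The theorems are proved in
Appendix~\ref{sec:proofs}. The compensating volatility is constructed in
Appendix~\ref{sec:comp}.

\section{Drift estimation under volatility perturbations}\label{sec:main}

A \emph{model} $\PP$ is a weak solution of \eqref{eq:model} with a positive,
progressively measurable $\varsigma$. Its drift parameter is always denoted by
$\vt=(\vt_j)_{j=0}^d$. An estimator is a measurable function of
$(X_{t_0},\dots,X_{t_N})$.

Fix $0<\smin<\smax$ and a compact set $\Theta\subset\{a_0>0,\,a_d>0\}$ with
nonempty interior. Let $\cM$ be the class of models such that
\[
\vt\in\Theta,\qquad \smin\le\varsigma_t\le\smax\ \text{ for all }t,\qquad
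\EE[X_0^4]\le M_0 .
\]
The constant $M_0$ is taken large enough for $\cM$ to contain all stationary
solutions of \eqref{eq:ref} with parameters in these ranges.

We call \eqref{eq:ref} the \emph{reference process}. We take $\theta$ in the
interior of $\Theta$ and $\smin<\sigma_j<\smax$ for all $j$, and define the
neighborhoods
\[
\cM(\eta):=\{\PP\in\cM:\ |\vt-\theta|\le\eta,\ |v_t|\le\eta\text{ for all }t\},
\qquad 0<\eta\le\eta_0 .
\]
Here $\eta_0\le1/2$ is so small that these two inequalities imply
$\vt\in\Theta$ and $\smin\le\varsigma\le\smax$, and that each nonzero jump of
$f_\theta$ or $f_\theta'$ keeps at least half of its size when $\theta$ is
replaced by $\vt$. The lower bounds require
\begin{equation}\label{eq:genuine}
\theta_{j-1}\neq\theta_j\qquad\text{for }j=1,\dots,d .
\end{equation}
Thus the drift has a jump or a kink at each threshold.

\subsection{High frequency observations}

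In this subsection $T=T_N\to\infty$ and $\Delta=\Delta_N\to0$. Put
$D(x):=\min_i|x-r_i|$, $\varphi(x):=(-x,1)^\top$ and, for $\rho\ge0$,
\[
\Gamma_j(\rho):=\int_{\{x\in I_j:\,D(x)\ge\rho\}}
\varphi(x)\varphi(x)^\top\mu(x)\vd x .
\]
This matrix is positive definite if $\rho<|I_j|/2$, where
$|I_0|=|I_d|=\infty$, and is zero otherwise. The limit covariance in \cite{MP}
is $\sigma_j^2\Gamma_j(0)^{-1}$.

Let $\chi_k:=\ind{\{X_{t_k}\in I_j,\ D(X_{t_k})\ge\rho\}}$, and set
\begin{equation}\label{eq:est}
\begin{split}
A_N&:=\frac1N\sum_{k=0}^{N-1}\chi_k\,\varphi(X_{t_k})\varphi(X_{t_k})^\top,\\
\widetilde\vt_j(\rho)&:=A_N^{-1}\,\frac1T\sum_{k=0}^{N-1}
\chi_k\,\varphi(X_{t_k})(X_{t_{k+1}}-X_{t_k}).
\end{split}
\end{equation}
The QMLE of \cite{MP} is $\widetilde\vt_j(0)$. The map
\[
\Psi_\Delta(a,b):=\frac{1-e^{-a\Delta}}{a\Delta}\,(a,b),
\]
extended by continuity to $a=0$, is a diffeomorphism from $\RR^2$ onto
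$(-\infty,1/\Delta)\times\RR$. The \emph{trimmed estimator} is
$\widehat\vt_j(\rho):=\Psi_\Delta^{-1}(\widetilde\vt_j(\rho))$. Estimators are
set to zero when their formula is undefined.

\begin{theorem}\label{th:upper}
Let $j\in\{0,\dots,d\}$ and $\rho_N:=\lambda\sqrt{\Delta\log T}$, with
$\lambda$ constant. Let $\eta_N\to0$ and $\PP_N\in\cM(\eta_N)$.
\begin{enumerate}[i)]
\item If $T\Delta\to0$ then, under $\PP_N$,
\[
\sqrt T\big(\widetilde\vt_j(0)-\vt_j\big)\convl
\cN\big(0,\sigma_j^2\Gamma_j(0)^{-1}\big).
\]
\item If $\lambda>\sigma_j$, $\Delta\log T\to\kappa$ and
$\lambda\sqrt\kappa<|I_j|/2$ then, under $\PP_N$,
\[
\sqrt T\big(\widehat\vt_j(\rho_N)-\vt_j\big)\convl
\cN\big(0,\sigma_j^2\Gamma_j(\lambda\sqrt\kappa)^{-1}\big).
\]
\item If $\lambda>\smax$ and $\limsup_N\rho_N<|I_j|/2$, then
$\widehat\vt_j(\rho_N)$ is $\sqrt T$-consistent over $\cM$, that is,
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\sup_{\PP\in\cM}
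\PP\big(\sqrt T\,|\widehat\vt_j(\rho_N)-\vt_j|>K\big)=0 .
\]
\end{enumerate}
In i) and ii), the convergence is joint over the regimes satisfying the
assumptions, and the limits are independent.
\end{theorem}

The next theorem shows that no estimator can make use of the information lost
by trimming. By a \emph{loss} we mean a bounded function
$L:\RR^2\to[0,\infty)$ whose sublevel sets are closed, convex and symmetric.

\begin{theorem}\label{th:lower}
Assume \eqref{eq:genuine} and $\Delta\log T\to\kappa\in[0,\infty]$. Let
$\eta_N\in(0,\eta_0]$ satisfy $\eta_N=T^{-o(1)}$; it may be constant. Let
$j\in\{0,\dots,d\}$ and let $\vt_j^*$ be any sequence of estimators.
\begin{enumerate}[i)]
\item If $\sigma_j\sqrt\kappa<|I_j|/2$ then, for every loss $L$,
\[
\liminf_{N\to\infty}\sup_{\PP\in\cM(\eta_N)}
\EE\big[L\big(\sqrt T(\vt_j^*-\vt_j)\big)\big]
\ge\int L\vd\cN\big(0,\sigma_j^2\Gamma_j(\sigma_j\sqrt\kappa)^{-1}\big).
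\]
\item Otherwise, and in particular if $\kappa=\infty$, for every $K>0$,
\[
\lim_{N\to\infty}\sup_{\PP\in\cM(\eta_N)}
\PP\big(\sqrt T\,|\vt_j^*-\vt_j|>K\big)=1 .
\]
\end{enumerate}
\end{theorem}

When $\eta_N\to0$, letting $\lambda\downarrow\sigma_j$ in
Theorem~\ref{th:upper}.ii) shows that the bound in i) is exact.

\begin{corollary}\label{cor}
Let $T\to\infty$ and $\Delta\to0$.
\begin{enumerate}[i)]
\item Assume \eqref{eq:genuine}, $\eta_N\to0$ and $\eta_N=T^{-o(1)}$. Some
estimator of $\vt_j$ satisfies the CLT with speed $\sqrt T$ and limit
$\cN(0,\sigma_j^2\Gamma_j(0)^{-1})$ along every sequence
$\PP_N\in\cM(\eta_N)$ if and only if $\Delta\log T\to0$.
\item For $j\in\{0,d\}$, an estimator of $\vt_j$ which is $\sqrt T$-consistent
over $\cM$ exists if and only if $\limsup_N\Delta\log T<\infty$.
\item For $0<j<d$, such an estimator exists if
$\limsup_N\Delta\log T<|I_j|^2/(4\smax^2)$, and none exists if
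$\limsup_N\Delta\log T>|I_j|^2/(4\smax^2)$.
\end{enumerate}
\end{corollary}

\subsection{Observations at a fixed lag}

We now fix $\Delta>0$. In an unbounded regime there are still observations far
from the threshold, but they are rare. Balancing their number against their
crossing probability gives an exponent which does not involve the reference
volatility.

\begin{theorem}\label{th:fixed}
Let $j\in\{0,d\}$ and
\[
\gamma_j:=\frac1{1+e^{2a_j\Delta}} .
\]
\begin{enumerate}[i)]
\item For $0<\gamma<\gamma_j$ there are $\eta>0$ and estimators $\vt_j^*$,
tuned with $\gamma$ and the reference values $a_j,\sigma_j$, such that
\[
\lim_{N\to\infty}\sup_{\PP\in\cM(\eta)}
\PP\big(|\vt_j^*-\vt_j|>T^{-\gamma}\big)=0 .
\]
\item Assume \eqref{eq:genuine}. For $\gamma>\gamma_j$, every
$\eta\in(0,\eta_0]$ and all estimators $\vt_j^*$,
\[
\lim_{N\to\infty}\sup_{\PP\in\cM(\eta)}
\PP\big(|\vt_j^*-\vt_j|>T^{-\gamma}\big)=1 .
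\]
\end{enumerate}
\end{theorem}

A bounded regime has no such observations. Consider the models in $\cM(\eta)$
under which the infinite sequence $(X_{k\Delta})_{k\ge0}$ has exactly the same
law as for the stationary reference process. Let
$\mathcal A_j(\Delta,\eta)\subset\RR^2$ be the set of their parameters $\vt_j$.

\begin{theorem}\label{th:ident}
Assume \eqref{eq:genuine}. Let $0<j<d$, let $f_\theta$ be discontinuous at
$r_j$ and at $r_{j+1}$, and fix $\eta\in(0,\eta_0]$.
\begin{enumerate}[i)]
\item For every $\Delta>0$, the set $\mathcal A_j(\Delta,\eta)$ is a
neighborhood of $\theta_j$. In particular, no estimator of $\vt_j$ is
consistent under all models in $\cM(\eta)$.
\item As $\Delta\to0$, the set $\mathcal A_j(\Delta,\eta)$ lies between two
discs centered at $\theta_j$, both with radius of the form
\[
\exp\Big(-\frac{|I_j|^2}{8\sigma_j^2\Delta}+O(\Delta^{-1/2})\Big).
\]
\end{enumerate}
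\end{theorem}

\begin{remark}[Scope of the lower bounds]
The classes $\cM$ and $\cM(\eta)$ do not depend on the grid, but the
unfavorable models do. In Theorems~\ref{th:lower} and~\ref{th:fixed}, their
volatility is a function of the current value, the last observation and the
time elapsed since. In Theorem~\ref{th:ident}, it depends on when and where
the path has entered $I_j$ since the last observation. The bounds therefore do
not apply to the exactly specified model \eqref{eq:ref}, and do not contradict
\cite{HuXi}. Nor do they cover the smaller class in which the volatility is an
unknown function of $X_t$ alone.
\end{remark}

\section{Testing and interest rates}\label{sec:appl}

The Wald test in \cite[Section~3.2]{MP} compares the estimates of two regimes
at a given threshold. Theorem~\ref{th:upper} does not require
\eqref{eq:genuine}, so it applies under the null hypothesis of equal drift
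parameters. If the statistic is computed from trimmed estimators, with
$\lambda>\max_j\sigma_j$ and any consistent estimate of the covariance, it
keeps its $\chi^2_2$ limit as soon as $T\to\infty$ and $\Delta\log T\to0$.

The Treasury Bill series of \cite{MP} has $N=15057$ and $\Delta=0.046$ months.
This gives $T\Delta\approx32$ and $\Delta\log T\approx0.30$. With the
volatilities $0.186$ and $0.453$ reported there, the radius
$\sigma_j\sqrt{\Delta\log T}$ is about $0.10$ percentage points below the
threshold and $0.25$ above it. These figures are only indicative, since our
results are asymptotic and $\log T$ depends on the unit of time.

\appendix
\section{Proofs}\label{sec:proofs}

Fix an upper bound $\bar\Delta$ for the lags under consideration, and assume
$T\ge1$. The positive constants $c,C$ may change from line to line. They
depend on $\bar\Delta$, on the data defining $\cM$ and the reference process,
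and on quantities declared fixed, but not on the model. We write $\EE_k$ for
the conditional expectation given $\cF_{t_k}$. The symbols $\PP_x,\EE_x$ always
refer to the reference process started at $x$.

\subsection{Preliminary estimates}

Uniformly on $\Theta$ we have $|f_\vt(x)|\le C(1+|x|)$ and
$xf_\vt(x)\le C-cx^2$. By It\^o's formula and Gronwall's lemma, for all models
in $\cM$, bounded stopping times $\tau$ and $t\le\bar\Delta$,
\begin{equation}\label{eq:mom}
\sup_{s\ge0}\EE[X_s^4]\le C,\qquad
\EE\Big[\sup_{s\le t}|X_{\tau+s}-X_\tau|^2\,\Big|\,\cF_\tau\Big]
\le Ct(1+X_\tau^2).
\end{equation}
The second bound, and Lemmas~\ref{lem:step} and~\ref{lem:steer} below, are
conditional statements and hold for any starting point.

\begin{lemma}\label{lem:step}
Consider a model in $\cM$ with $\vt_j=(a,b)$, and a constant $\sigma_*$ such
that $\varsigma_t\le\sigma_*$ whenever $X_t\in I_j$. Let $\fp_k$ be the
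probability, given $\cF_{t_k}$, that $X$ meets a threshold during
$[t_k,t_{k+1}]$. On $\{X_{t_k}\in I_j\}$,
\begin{equation}\label{eq:dec}
X_{t_{k+1}}-X_{t_k}=\Delta\,\Psi_\Delta(\vt_j)\cdot\varphi(X_{t_k})+\xi_k+U_k,
\end{equation}
where $\xi_k:=\int_{t_k}^{t_{k+1}}e^{-a(t_{k+1}-t)}\varsigma_t\vd W_t$ and
\begin{equation}\label{eq:exit}
\EE_k|U_k|\le C\Delta\,\fp_k,\qquad
\fp_k\le2\exp\bigg(-\frac{(D(X_{t_k})-C\Delta)_+^2}
{2\sigma_*^2\int_0^\Delta e^{2at}\vd t}\bigg).
\end{equation}
\end{lemma}

\begin{proof}
Take $k=0$ and let $\tau$ be the hitting time of the set of thresholds.
Variation of constants gives \eqref{eq:dec} with
$U_0=\int_0^\Delta e^{-a(\Delta-t)}(f_\vt(X_t)-b+aX_t)\vd t$. The integrand
vanishes before $\tau$, so the first bound follows from \eqref{eq:mom} at time
$\tau\wedge\Delta$. If $r$ is an endpoint of $I_j$ and $t\le\tau$, then
\[
e^{at}(X_t-r)=X_0-r+(b-ar)\int_0^te^{as}\vd s+\int_0^te^{as}\varsigma_s\vd W_s .
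\]
The last term, stopped at $\tau\wedge\Delta$, is a martingale with bracket at
most $\sigma_*^2\int_0^\Delta e^{2at}\vd t$. For $X$ to exit at $r$, this
martingale must move by at least $D(X_0)-C\Delta$ in a given direction. Apply
the exponential martingale inequality for each endpoint.
\end{proof}

\begin{lemma}\label{lem:lln}
Let $T\to\infty$ and $\Delta\to0$.
\begin{enumerate}[i)]
\item Let $\eta_N\to0$ and $\PP_N\in\cM(\eta_N)$. If $g$ has finitely many
discontinuities and $|g(x)|\le C(1+x^2)$, then
$N^{-1}\sum_{k<N}g(X_{t_k})\to\int g\mu$ in $\PP_N$-probability.
\item For every interval $J$ of positive length there is $c>0$ such that
\[
\sup_{\PP\in\cM}\PP\Big(N^{-1}\sum_{k<N}\ind{J}(X_{t_k})<c\Big)\to0 .
\]
\item For $\PP\in\cM$ and $\ell\ge\sqrt\Delta$, we have
$N^{-1}\sum_{k<N}\PP(D(X_{t_k})\le\ell)\le C\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be bounded and Lipschitz. The It\^o-Tanaka formula for a primitive of
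$F$, together with \eqref{eq:mom}, gives
\begin{equation}\label{eq:ito}
\EE\bigg|\frac1T\int_0^T\Big(f_\vt(X_t)F(X_t)
+\frac12\varsigma_t^2F'(X_t)\Big)\vd t\bigg|\le\frac{C\|F\|_\infty}{\sqrt T}.
\end{equation}
Also, by \eqref{eq:mom}, the time average and the sample average of a fixed
Lipschitz function of $X$ differ by $O(\sqrt\Delta)$ in $L^1$.

i) Let first $g$ be bounded and Lipschitz, with $\int g\mu=0$. Take
$F(x)=2(\sigma^2\mu)(x)^{-1}\int_{-\infty}^xg\mu$. Then
$f_\theta F+\frac12\sigma^2F'=g$ a.e. Since $\mu$ has Gaussian tails,
$|F(x)|\le C/(1+|x|)$, and so $F'$ is bounded. The integrand in \eqref{eq:ito}
is therefore $g(X_t)+O(\eta_N)$. This proves that the empirical measure of the
sample converges weakly to $\mu$, in probability. The general case follows by
approximation and the fourth moment bound.

ii) Let $[x_1,x_2]$, with $x_1<x_2$, lie in the interior of $J$. Choose
$K>|x_1|+|x_2|$ and $K'$ such that, for all $\vt\in\Theta$,
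\[
\operatorname{sgn}(x)f_\vt(x)\le-1\ \text{ for }|x|\ge K,\qquad
\tfrac12K'\smin^2\ge1+\sup_{[-K,K]}|f_\vt| .
\]
Let $F(x)=e^{K'(K-x)_+}$ for $x\ge x_2$, let $F(x)=-e^{K'(K+x)_+}$ for
$x\le x_1$, and interpolate linearly. The integrand in \eqref{eq:ito} is at
most $-1+C\ind{[x_1,x_2]}(X_t)$. Thus the fraction of time spent in
$[x_1,x_2]$ exceeds $1/(2C)$ with probability tending to one, uniformly on
$\cM$. To pass to the sample, insert a Lipschitz function between
$\ind{[x_1,x_2]}$ and $\ind{J}$.

iii) Taking $F(x)=\int_{-\infty}^x\ind{\{D\le\ell\}}$, which is bounded by
$2d\ell$, gives $T^{-1}\int_0^T\PP(D(X_t)\le\ell)\vd t\le C\ell$ for all
$\ell>0$. We may assume $\sqrt\Delta\le\ell\le1$. Then \eqref{eq:mom} and
Chebyshev's inequality give
$\PP(D(X_{t_k})\le\ell)\le2\,\PP(D(X_t)\le C\ell)$ for $t\in[t_k,t_{k+1}]$.
Integrate over $t$.
\end{proof}

The next lemma is a standard change of measure estimate.

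\begin{lemma}\label{lem:steer}
Consider a model in $\cM$, and a positive piecewise constant function
$\sigma_\circ$ such that $\varsigma_u\ge\sigma_\circ(X_u)$ for all $u$. Let
$t>0$, $\ell:=2\smax\sqrt t$, and let $\zeta$ be a $C^1$ path on $[0,t]$ with
$\zeta_0=X_0$. Both $t$ and $\zeta$ may be $\cF_0$-measurable. Then
\[
\PP\big(|X_t-\zeta_t|<\ell\,\big|\,\cF_0\big)\ge\tfrac12e^{-\cE-3\sqrt{\cE}},
\qquad
\cE:=\frac12\int_0^t\sup_{|z-\zeta_u|\le\ell}
\frac{(\dot\zeta_u-f_\vt(z))^2}{\sigma_\circ(z)^2}\vd u .
\]
The same holds for the process shifted by a bounded stopping time.
\end{lemma}

\begin{proof}
We argue conditionally on $\cF_0$. Let $\tau$ be the first time at which
$|X-\zeta|=\ell$, and put
$\beta_u:=\ind{\{u<\tau\}}(\dot\zeta_u-f_\vt(X_u))/\varsigma_u$. Then
$\int_0^t\beta_u^2\vd u\le2\cE$. Girsanov's theorem gives a probability $\QQ$
under which $\widetilde W=W-\int_0^\cdot\beta_u\vd u$ is a Brownian motion, with
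\[
\frac{\mathrm d\PP}{\mathrm d\QQ}
=\exp\Big(-\int_0^t\beta_u\vd\widetilde W_u-\frac12\int_0^t\beta_u^2\vd u\Big).
\]
Under $\QQ$, the process $X-\zeta$ stopped at $\tau$ is a martingale with
bracket at most $\smax^2t$. Hence $\QQ(\tau\le t)\le1/4$. Chebyshev's
inequality gives $\QQ(\int_0^t\beta\vd\widetilde W>3\sqrt{\cE})\le2/9$. Outside
these two events, $|X_t-\zeta_t|<\ell$ and the density is at least
$e^{-\cE-3\sqrt{\cE}}$. The shifted process satisfies an equation of the same
form, which proves the last assertion.
\end{proof}

We apply this to the smaller tail of the reference process,
\[
\Pi_t(x,y):=\min\{\PP_x(X_t\le y),\ \PP_x(X_t\ge y)\}.
\]
For $x\in I_j$, let $m_t(x)$ solve $\dot m=b_j-a_jm$ with $m_0=x$. Let $r(x)$
be the threshold nearest to $x$, the lower one in case of a tie. For
$j\in\{0,d\}$ put
\[
\Lambda_j(t):=\frac{a_j}{\sigma_j^2(e^{2a_jt}-1)} .
\]

\begin{lemma}\label{lem:cross}
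Fix $K>0$. Let $0<t\le\bar\Delta$ and $x\in I_j$.
\begin{enumerate}[i)]
\item If $|y-m_t(x)|\le K\sqrt t$, then $\Pi_t(x,y)\ge c$.
\item If $|x|\le K$ and $|y-r(x)|\le2\sqrt t$, then
\[
\log\Pi_t(x,y)\ge-\frac{D(x)^2}{2\sigma_j^2t}-\frac C{\sqrt t}.
\]
\item If $j\in\{0,d\}$, $t\ge1/K$ and $|y-r(x)|\le2\sqrt t$, then
\[
\log\Pi_t(x,y)\ge-\Lambda_j(t)x^2-C(1+|x|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:steer} with $\sigma_\circ=\sigma$ and with paths ending
at $z=y+\ell$ and at $z=y-\ell$, one for each tail. Call
$[\zeta_u-\ell,\zeta_u+\ell]$ the section at time $u$.

i) Take $\zeta_u=m_u(x)+(z-m_t(x))u/t$. For large $|x|$ all sections lie in
$I_j$, and $|\dot\zeta_u-f_\theta|\le C/\sqrt t$ on them. For bounded $x$ the
same bound holds, because $\dot m$ is bounded and $f_\theta$ is bounded on the
sections. Hence $\cE\le C$.

ii) Take $\zeta$ affine. On the sections,
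$|\dot\zeta_u-f_\theta|\le|x-z|/t+C\le(D(x)+C\sqrt t)/t$. The section lies in
$I_j$ unless $D(\zeta_u)\le C\sqrt t$. This happens during a time at most
$t\min\{1,C\sqrt t/|x-z|\}$, which contributes at most $C/\sqrt t$ to $\cE$.
Thus $\cE\le D(x)^2/(2\sigma_j^2t)+C/\sqrt t$, and $\sqrt{\cE}\le C/\sqrt t$.

iii) For bounded $x$ this follows from ii), so let $|x|$ be large. With
$a=a_j$, take
\[
\zeta_u=x\,\frac{\sinh(a(t-u))}{\sinh(at)}+\frac{zu}t,
\qquad\text{so that}\qquad
\dot\zeta_u+a\zeta_u=-\frac{axe^{-a(t-u)}}{\sinh(at)}+O(1).
\]
The section lies in $I_j$ unless $t-u\le C/|x|$, and the integrand of $\cE$ is
always $O(x^2)$. Integration gives $\cE\le\Lambda_j(t)x^2+C|x|$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

By \eqref{eq:est} and \eqref{eq:dec}, when $A_N$ is invertible,
\begin{equation}\label{eq:err}
\sqrt T\big(\widetilde\vt_j(\rho)-\Psi_\Delta(\vt_j)\big)
=A_N^{-1}\,\frac1{\sqrt T}\sum_{k<N}\chi_k\,\varphi(X_{t_k})(\xi_k+U_k).
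\end{equation}

\emph{Step 1.} We show that, in all three cases and uniformly in the model,
\begin{equation}\label{eq:small}
\frac1N\sum_{k<N}\EE\big[\chi_k|\varphi(X_{t_k})|^2\fp_k\big]=o(T^{-1/2}).
\end{equation}
In case i), \eqref{eq:exit} and $|\varphi|\le C(1+D)$ bound the random
variable in the brackets by $C\exp(-cD(X_{t_k})^2/\Delta)$. By
Lemma~\ref{lem:lln}.iii), the left side of \eqref{eq:small} is then at most
$C\sum_{n\ge1}e^{-c(n-1)^2}n\sqrt\Delta=O(\sqrt\Delta)$. In cases ii) and iii),
use \eqref{eq:exit} with $\sigma_*^2=\sigma_j^2(1+\eta_N)$ and
$\sigma_*=\smax$ respectively. As $\Delta=o(\rho_N)$, we get
$\chi_k\fp_k\le T^{-1/2-\delta}$ for some $\delta>0$ and all large $N$. This
proves \eqref{eq:small}. Since $|\varphi|\ge1$, it follows that
$T^{-1/2}\sum_k\chi_k\varphi(X_{t_k})U_k\to0$ in $L^1$.

\emph{Step 2.} In cases i) and ii), let $\rho_\infty$ be $0$ and
$\lambda\sqrt\kappa$ respectively. The matrix $A_N$ is monotone in $\rho$ and
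$\Gamma_j$ is continuous, so Lemma~\ref{lem:lln}.i) gives
$A_N\to\Gamma_j(\rho_\infty)$ in probability. On $\{X_{t_k}\in I_j\}$,
\[
\EE_k\xi_k=0,\qquad
|\EE_k\xi_k^2-\sigma_j^2\Delta|\le C\Delta(\eta_N+\Delta+\fp_k),\qquad
\EE_k\xi_k^4\le C\Delta^2 .
\]
Thus the conditional covariances of the martingale differences
$T^{-1/2}\chi_k\varphi(X_{t_k})\xi_k$ add up to
$\sigma_j^2\Gamma_j(\rho_\infty)+o_{\PP}(1)$, and their fourth moments add up
to $O(1/N)$. By the martingale CLT, \eqref{eq:err} converges in law to
$\cN(0,\sigma_j^2\Gamma_j(\rho_\infty)^{-1})$. Different regimes use disjoint
sets of indices $k$, which gives joint convergence with independent limits.

In case iii) the martingale sum is bounded in $L^2$. Apply
Lemma~\ref{lem:lln}.ii) to two disjoint compact intervals in
$\{x\in I_j:D(x)>\limsup_N\rho_N\}$. It shows that the least eigenvalue of
$A_N$ exceeds some $c>0$ with probability tending to one, uniformly on $\cM$.
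So \eqref{eq:err} is bounded in probability, uniformly on $\cM$.

\emph{Step 3.} In case i), $\sqrt T|\Psi_\Delta(\vt_j)-\vt_j|\le
C\sqrt T\Delta\to0$. In cases ii) and iii), we conclude by noting that the
Jacobian of $\Psi_\Delta^{-1}$ tends to the identity locally uniformly as
$\Delta\to0$. \qed

\subsection{The unfavorable models}\label{sec:models}

The reference process has a transition density $p_t(x,y)$ such that
$p_t(x,y)/\mu(y)$ is positive, jointly continuous, and symmetric in $(x,y)$
\cite[Section~4.11]{IM}. Given $\vt$, put $h:=f_\vt-f_\theta$. For $x\in\RR$,
$0<s\le\bar\Delta$ and $\alpha\in(0,1/2]$, define
\begin{align*}
H^*&:=\sup_{0<t\le s}|\EE_x[h(X_t)]|,\\
\Pi^*&:=\inf\{\Pi_t(x,y):\ (1-\alpha)s\le t\le s,\ |y-r(x)|\le\sqrt s\}.
\end{align*}
By \eqref{eq:mom}, $H^*\le C(1+|x|)|\vt-\theta|$. Let $B:=1$ if $f_\theta$ is
discontinuous at $r(x)$, and $B:=\sqrt s$ otherwise. All our lower bounds
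follow from the next result, proved in Appendix~\ref{sec:comp}.

\begin{proposition}\label{prop:comp}
Assume \eqref{eq:genuine}. There is a constant $C_0$, independent of
$x,s,\alpha,\vt,\eta$, with the following property. Suppose that
$|\vt-\theta|\le\eta\le\eta_0$ and
\begin{equation}\label{eq:cond}
C_0(1+|x|)\Big(|\vt-\theta|+\frac{H^*}{\alpha^2B\,\Pi^*}\Big)\le\eta .
\end{equation}
Then \eqref{eq:model} has a weak solution on $[0,s]$, with drift $f_\vt$,
$X_0=x$ and $v_t=v(t,X_t)$ for a Borel function $|v|\le\eta$, such that $X_s$
has density $p_s(x,\cdot)$.

Moreover, let $\nu$ be a probability measure with bounded support, carried by
pairs $(x,s)$ satisfying \eqref{eq:cond}. Then $v$ and the law of the solution
can be chosen to depend measurably on $(x,s)$ outside a $\nu$-null set.
\end{proposition}

Suppose that \eqref{eq:cond} holds, with $s=\Delta$, for all $x$ in a bounded
Borel set $\cB$. Start from $X_0\sim\mu$. On $[t_k,t_{k+1}]$, follow the
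solution given by the proposition if $X_{t_k}\in\cB$, and the solution of
\eqref{eq:model} with $v=0$ otherwise. The exceptional null set plays no role,
because each $X_{t_k}$ has a density. This defines a model
$\PP^\vt\in\cM(\eta)$ with drift parameter $\vt$.

Under $\PP^\vt$ the sample is a Markov chain. Its kernel is that of
\eqref{eq:ref} with parameter $\theta$ on $\cB$, and with parameter $\vt$
outside $\cB$. Therefore \emph{the sample has the same law under $\PP^\vt$ as
under $\QQ^\vt$}, where $\QQ^\vt$ is the law on $C([0,T])$ of the solution of
\[
\mathrm dX_t=\big(f_\theta(X_t)+\ind{\{X_{t_k}\notin\cB\}}h(X_t)\big)\vd t
+\sigma(X_t)\vd W_t,\quad t\in[t_k,t_{k+1}),\qquad X_0\sim\mu .
\]
Note that $\QQ^\theta$ is the law of the stationary reference process. These
equations are well posed and do not explode, so Girsanov's formula applies:
\begin{equation}\label{eq:LR}
\log\frac{\mathrm d\QQ^\vt}{\mathrm d\QQ^\theta}
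=\sum_{k<N}\ind{\{X_{t_k}\notin\cB\}}
\bigg(\int_{t_k}^{t_{k+1}}\frac h\sigma(X_t)\vd W_t
-\frac12\int_{t_k}^{t_{k+1}}\frac{h^2}{\sigma^2}(X_t)\vd t\bigg),
\end{equation}
where $W$ is the Brownian motion driving $X$ under $\QQ^\theta$.

\subsection{Proof of Theorem~\ref{th:lower} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
If $\kappa=0$, let $\kappa'=0$. Otherwise fix $\kappa'\in(0,\kappa)$ with
$\sigma_j\sqrt{\kappa'}<|I_j|/2$. Put
\[
\cB:=\{x:\ D(x)<\sigma(x)\sqrt{\kappa'}\}.
\]
For fixed $z\in\RR^2$, let $\vt$ be obtained from $\theta$ by replacing
$\theta_j$ with $\theta_j+z/\sqrt T$. Then $|\vt-\theta|\le\eta_N$ for large
$N$.

\emph{Step 1.} We check \eqref{eq:cond} on $\cB$, with $s=\Delta$ and
$\eta=\eta_N$. If $\kappa=0$, the set $\cB$ is empty. Otherwise
$1/\Delta=O(\log T)$, and we fix $\alpha$ with $\kappa'/(1-\alpha)<\kappa$. By
Lemma~\ref{lem:cross}.ii) there is $\delta>0$ such that, for large $N$ and all
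$x\in\cB$,
\[
\log\Pi^*\ge-\frac{\kappa'}{2(1-\alpha)\Delta}-\frac C{\sqrt\Delta}
\ge-\Big(\frac12-\delta\Big)\log T .
\]
Since $H^*\le CT^{-1/2}$ and $B\ge T^{-o(1)}$, the left side of
\eqref{eq:cond} is at most $T^{-\delta+o(1)}$. This is eventually smaller than
$\eta_N$.

\emph{Step 2.} The log-likelihood ratio \eqref{eq:LR} equals
$z\cdot S_N-\frac12z\cdot V_Nz$, where $S_N$ is a stochastic integral with
bracket
\[
V_N=\frac1{\sigma_j^2T}\sum_{k<N}\ind{\{X_{t_k}\notin\cB\}}
\int_{t_k}^{t_{k+1}}(\varphi\varphi^\top\ind{I_j})(X_t)\vd t .
\]
By stationarity, path continuity and \eqref{eq:mom}, replacing $X_t$ with
$X_{t_k}$ changes $V_N$ by $o(1)$ in $L^1(\QQ^\theta)$.
Lemma~\ref{lem:lln}.i) gives
$V_N\to V:=\sigma_j^{-2}\Gamma_j(\sigma_j\sqrt{\kappa'})$ in probability, and
then $S_N\to\cN(0,V)$ in law by the martingale CLT. So the family $\QQ^\vt$,
indexed by $z$, is locally asymptotically normal with invertible information
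$V$.

For such a family, the H\'ajek-Le Cam minimax theorem
\cite[Theorem~3.11.5]{vdVW} states that all statistics $z_N^*$ satisfy
\[
\sup_{F\subset\RR^2\text{ finite}}\ \liminf_{N\to\infty}\ \max_{z\in F}\
\EE_{\QQ^\vt}[L(z_N^*-z)]\ge\int L\vd\cN(0,V^{-1}).
\]
Take $z_N^*=\sqrt T(\vt_j^*-\theta_j)$. It is a function of the sample, so by
Step~1 we may replace $\QQ^\vt$ with $\PP^\vt\in\cM(\eta_N)$. For Item i), let
$\kappa'$ tend to $\kappa$. For Item ii), take $L=\ind{\{|\cdot|>K\}}$ and let
$\sigma_j\sqrt{\kappa'}\uparrow|I_j|/2$. Then $V\to0$, and the lower bound
tends to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The existence statements follow from Items ii) and iii) of
Theorem~\ref{th:upper}, with $\lambda$ close to $\smax$ for a bounded regime.
For the converses, pass to a subsequence along which $\Delta\log T$ tends to
its upper limit $\kappa$.

For i), let $\kappa>0$. Either Theorem~\ref{th:lower}.ii) applies, or
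$\Gamma_j(\sigma_j\sqrt\kappa)^{-1}-\Gamma_j(0)^{-1}$ is positive definite. In
the latter case Theorem~\ref{th:lower}.i), with $L(z)=1-e^{-|z|^2}$,
contradicts the CLT. For ii) and iii), note that $\cM$ does not depend on the
reference process. Choose a reference satisfying \eqref{eq:genuine}, with
$\sigma_j$ so close to $\smax$ that $\sigma_j\sqrt\kappa\ge|I_j|/2$, and apply
Theorem~\ref{th:lower}.ii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:fixed}}

By symmetry, let $j=d$. Define $R>0$ by either of the equivalent relations
\begin{equation}\label{eq:R}
\frac{a_dR^2}{\sigma_d^2}=(1-2\gamma_d)\log T,\qquad
\Lambda_d(\Delta)R^2=\gamma_d\log T .
\end{equation}

\begin{proof}[Proof of Item i)]
Fix $\gamma'\in(\gamma,\gamma_d)$, and an integer $n_0$ such that
$t:=n_0\Delta$ satisfies
\begin{equation}\label{eq:n0}
\frac{1-2\gamma_d}{1-e^{-2a_dt}}<1-2\gamma' .
\end{equation}
Put $n:=\lceil T^{2\gamma'}\rceil$, $\ell:=2\smax\sqrt t$,
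$J_1:=[R,R+2\ell]$ and $J_2:=[R+3\ell,R+5\ell]$. Consider a model in
$\cM(\eta)$, with $\vt_d=(a,b)$. All bounds below are uniform in the model.

\emph{Step 1.} We show that each $J_i$ contains more than $n$ observations,
with probability tending to one. Fix $K>0$, and let $z$ be the center of
$J_i$. From a point $|x|\le K$, apply Lemma~\ref{lem:steer} with
$\sigma_\circ=\sqrt{1-\eta}\,\sigma$ and
\[
\zeta_u=z\,\frac{\sinh(au)}{\sinh(at)}+x\Big(1-\frac ut\Big),\qquad
\dot\zeta_u+a\zeta_u=\frac{aze^{au}}{\sinh(at)}+O(1).
\]
The interval $[\zeta_u-\ell,\zeta_u+\ell]$ lies in $I_d$ unless $u\le C/R$, and
the integrand of $\cE$ is always $O(R^2)$. Hence
\[
\cE\le\frac{aR^2}{(1-\eta)\sigma_d^2(1-e^{-2at})}+CR .
\]
By \eqref{eq:R} and \eqref{eq:n0}, we can choose $\eta,\delta>0$, independent
of $K$, such that for large $N$ the conditional probability of being in $J_i$
after time $t$ is at least $T^{-1+2\gamma'+\delta}$.

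Cut the sample into $\lfloor N/n_0\rfloor$ blocks of duration $t$. Let $V$
count the blocks ending in $J_i$, and let $V'$ be the sum of the probabilities
of these events, each conditioned on the past of its block. Successive
conditioning gives $\EE[e^{V'/2-V}]\le1$. By \eqref{eq:mom} and Markov's
inequality, with probability at least $1-CK^{-2}$ half of the blocks start in
$[-K,K]$, where this $C$ does not depend on $K$. On that event
$V'\ge cT^{2\gamma'+\delta}$. Thus
\[
\PP(V\le n)\le CK^{-2}+\exp\big(n-cT^{2\gamma'+\delta}/2\big).
\]
Let $N\to\infty$ and then $K\to\infty$.

\emph{Step 2.} Let $\bar X_i$ and $\bar Y_i$ be the averages of $X_{t_k}$ and
of $(X_{t_{k+1}}-X_{t_k})/\Delta$ over the first $n$ indices $k<N$ with
$X_{t_k}\in J_i$. Whether $k$ is selected is known at time $t_k$, so the sum of
the selected $\xi_k$ is $O(\sqrt n)$ in $L^2$. By \eqref{eq:exit} and
\eqref{eq:R}, after reducing $\eta$ we have $\fp_k\le T^{-\gamma'}$ at the
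selected indices, for large $N$. Therefore \eqref{eq:dec} gives
\[
\bar Y_i=\Psi_\Delta(\vt_d)\cdot\varphi(\bar X_i)+O_{\PP}(T^{-\gamma'}),
\qquad i=1,2 .
\]
Define $\vt_d^*$ by solving these two equations without the error terms. Since
$\bar X_2-\bar X_1\ge\ell$ and $\bar X_i=O(R)$, the linear system determines
$\Psi_\Delta(\vt_d)$ up to $O_{\PP}(RT^{-\gamma'})=o_{\PP}(T^{-\gamma})$. The
result follows because $\Psi_\Delta^{-1}$ is locally Lipschitz.
\end{proof}

\begin{proof}[Proof of Item ii)]
Define $R'>0$ by $a_0R'^2/\sigma_0^2=\log T$, and put $\cB:=[-R',R]$. For fixed
$z\in\RR^2$, let $\vt$ be obtained from $\theta$ by replacing $\theta_d$ with
$\theta_d+zT^{-\gamma}$. We bound $H^*/\Pi^*$ for $s=\Delta$ and $x\in\cB$.

If $x$ is in a bounded regime, then $H^*/\Pi^*\le CT^{-\gamma}$ by
Lemma~\ref{lem:cross}.ii). If $x\in I_d$, Lemma~\ref{lem:cross}.iii) gives
\[
H^*/\Pi^*\le T^{-\gamma}\exp\big(\Lambda_d((1-\alpha)\Delta)R^2+CR\big).
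\]
If $x\in I_0$, then $h(X_t)=0$ until $X$ reaches $r_1$. By \eqref{eq:mom} and
\eqref{eq:exit}, $H^*\le CT^{-\gamma}\exp(-\Lambda_0(\Delta)x^2+C|x|)$, and so
\[
H^*/\Pi^*\le T^{-\gamma}
\exp\big([\Lambda_0((1-\alpha)\Delta)-\Lambda_0(\Delta)]R'^2+CR'\big).
\]
Since $\gamma>\gamma_d$, \eqref{eq:R} shows that, for a small fixed $\alpha$,
all three bounds are $O(T^{-\delta})$ with $\delta>0$. Hence \eqref{eq:cond}
holds on $\cB$ for large $N$.

By \eqref{eq:LR}, stationarity and \eqref{eq:mom}, the relative entropy of
$\QQ^\theta$ with respect to $\QQ^\vt$ is at most
\[
CT^{1-2\gamma}\int_{\RR\setminus\cB}(1+x^2)\mu(x)\vd x
\le T^{2\gamma_d-2\gamma+o(1)}\longrightarrow0 .
\]
By Pinsker's inequality, the total variation distance between the laws of the
sample under $\PP^\vt$ and under $\QQ^\theta$ tends to zero.

Finally, take $M$ values of $z$ at mutual distances greater than $2$. The
corresponding events $\{|\vt_d^*-\vt_d|\le T^{-\gamma}\}$ are disjoint. One of
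them has $\QQ^\theta$-probability at most $1/M$, and thus probability at most
$1/M+o(1)$ under its own model $\PP^\vt$. Let $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ident}}

\emph{Step 1: the inner disc.} Let $\vt$ differ from $\theta$ in the $j$th
block only, and let $\alpha=\min\{1/2,\sqrt\Delta\}$. Consider the pairs
$(x,s)$ such that
\[
x\in I_j\text{ and }s=\Delta,\qquad\text{or}\qquad
x\in\{r_j,r_{j+1}\}\text{ and }0<s\le\Delta .
\]
For all of them $B=1$ and $H^*\le C|\vt-\theta|$. For pairs of the second kind,
Lemma~\ref{lem:cross}.i) gives $\Pi^*\ge c$, uniformly in $s$. For pairs of the
first kind, Lemma~\ref{lem:cross}.ii) gives
$\log\Pi^*\ge-|I_j|^2/(8\sigma_j^2\Delta)-C/\sqrt\Delta$. So \eqref{eq:cond}
holds for all these pairs as soon as
\begin{equation}\label{eq:disc}
|\vt_j-\theta_j|\le c\,\eta\,\alpha^2
\exp\Big(-\frac{|I_j|^2}{8\sigma_j^2\Delta}-\frac C{\sqrt\Delta}\Big).
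\end{equation}

Start from $X_0\sim\mu$. On $[t_k,t_{k+1}]$, follow the reference dynamics
until the first time $\tau\ge t_k$ at which $X\in[r_j,r_{j+1}]$. Before that
time, $f_\vt(X_t)=f_\theta(X_t)$. If $\tau<t_{k+1}$, continue with the solution
of Proposition~\ref{prop:comp} for the pair $(X_\tau,t_{k+1}-\tau)$. As $\nu$
we take the law of this pair for the stationary reference process, given
$\tau<t_{k+1}$.

This defines a model in $\cM(\eta)$ with parameter $\vt$. By the strong Markov
property of the reference process and induction on $k$, the variable $X_{t_k}$
has density $\mu$, and $X_{t_{k+1}}$ has density $p_\Delta(X_{t_k},\cdot)$
given the past. Thus $\mathcal A_j(\Delta,\eta)$ contains the disc
\eqref{eq:disc}. This proves Item i) and one inclusion in Item ii).

\emph{Step 2: the outer disc.} Let $\Delta$ be small, and take a model in
$\cM(\eta)$ whose sample has the reference law. Suppose that $X_0\in I_j$ and
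that $X$ reaches an endpoint $r$ of $I_j$ at a time $\tau<\Delta$. Apply
Lemma~\ref{lem:steer} at $\tau$, with $t=\Delta-\tau$ and an affine path moving
from $r$ a distance $\ell$ away from $I_j$. Then $\cE\le C$. It follows that,
on $\{X_0\in I_j\}$,
\[
\EE[\fp_0\,|\,X_0]\le C\,\PP\big(X_\Delta\notin(r_j,r_{j+1})\,\big|\,X_0\big).
\]
The right side is the same as for the reference process. By \eqref{eq:exit}
with $\sigma_*=\sigma_j$, it is at most
$\varepsilon:=C\exp(-|I_j|^2/(8\sigma_j^2\Delta))$ when $X_0$ is within
$\Delta$ of the midpoint of $I_j$. The two processes also share the
conditional mean $\EE[X_\Delta|X_0]$. So \eqref{eq:dec} and \eqref{eq:exit}
give
\[
\big|(\Psi_\Delta(\vt_j)-\Psi_\Delta(\theta_j))\cdot\varphi(x)\big|
\le C\varepsilon
\]
for almost all $x$ in an interval of length $2\Delta$. Hence
$|\vt_j-\theta_j|\le C\varepsilon/\Delta$. \qed

\section{The compensating volatility}\label{sec:comp}

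To prove Proposition~\ref{prop:comp}, we prescribe the marginal densities of
the process and solve the forward equation for the volatility. The solution is
a tail integral divided by a density, so we first compare these two quantities.

\subsection{Densities and tails}

Let $S_t(x,y)$ be one of the half-lines $(-\infty,y]$ and $[y,\infty)$, chosen
so that its probability under $p_t(x,\cdot)$ is $\Pi_t(x,y)$.

\begin{lemma}\label{lem:tail}
For all $x,y\in\RR$ and $0<t\le\bar\Delta$,
\begin{gather}
p_t(x,y)\ge c\,t^{-1/2}\,\Pi_t(x,y),\label{eq:tail1}\\
\int_{S_t(x,y)}(1+|z|)p_t(x,z)\vd z\le C(1+|x|)\,p_t(x,y).\label{eq:tail2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1.} By \cite{KM}, a one-dimensional diffusion satisfies
$\det[\PP_{x_i}(X_t\in E_l)]_{i,l=1,2}\ge0$ whenever $x_1\le x_2$ and the set
$E_1$ lies to the left of $E_2$. Take for one set the interval $(y,y+\delta]$
and for the other an adjacent half-line, divide by $\delta$, and let
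$\delta\downarrow0$. As $p_t(x,\cdot)$ is right-continuous, we get
\begin{equation}\label{eq:tp}
\begin{aligned}
p_t(x,y)\,\PP_{x'}(X_t\ge y)&\ge\PP_x(X_t\ge y)\,p_t(x',y)&&\text{if }x'\ge x,\\
p_t(x,y)\,\PP_{x'}(X_t\le y)&\ge\PP_x(X_t\le y)\,p_t(x',y)&&\text{if }x'\le x.
\end{aligned}
\end{equation}
In particular $p_t(x,y)\ge\Pi_t(x,y)\sup_{x'}p_t(x',y)$. To prove
\eqref{eq:tail1}, we show that this supremum is at least $c/\sqrt t$.

Let $y$ be large and positive. Let $g_t$ be the Gaussian transition density of
the OU process with coefficients $(a_d,b_d,\sigma_d)$, and choose $x'\in I_d$
with $m_t(x')=y$. This OU process and the reference process agree until they
hit $r_d$. Decomposing at that time gives
\[
p_t(x',y)\ge g_t(x',y)-\sup_{0<u\le\bar\Delta}g_u(r_d,y).
\]
The first term is at least $(2\pi\sigma_d^2t)^{-1/2}$, and the second tends to
zero as $y\to\infty$. Large negative $y$ are treated in the same way.

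For $y$ in a bounded set, symmetry and \eqref{eq:mom} give, for large enough
$C$,
\[
\int_{|x'-y|\le C\sqrt t}p_t(x',y)\mu(x')\vd x'
=\mu(y)\,\PP_y(|X_t-y|\le C\sqrt t)\ge\mu(y)/2 .
\]
The density $\mu$ is bounded, and locally bounded away from zero. This proves
\eqref{eq:tail1}.

\emph{Step 2.} Write $S=S_t(x,y)$. By Fubini's theorem and \eqref{eq:tail1},
\[
\int_S|z-y|\,p_t(x,z)\vd z=\int_S\Pi_t(x,z)\vd z
\le C\int_Sp_t(x,z)\vd z=C\,\Pi_t(x,y).
\]
So the left side of \eqref{eq:tail2} is at most $C(1+|y|)\Pi_t(x,y)$. Fix a
large $K$. If $|y|\le K(1+|x|)$, we conclude by \eqref{eq:tail1}. If
$y>K(1+|x|)$, integrate the first line of \eqref{eq:tp} against $\mu(x')$ over
$x'\ge x$. Invariance of $\mu$ and symmetry yield
\[
p_t(x,y)\int_y^\infty\mu(z)\vd z\ge\Pi_t(x,y)\,\mu(y)\,\PP_y(X_t\ge x).
\]
For large $K$ we have $m_t(y)\ge x$, so the last probability is at least $c$ by
Lemma~\ref{lem:cross}.i). Also $\mu(y)\ge cy\int_y^\infty\mu$, since the tail
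of $\mu$ is Gaussian. Hence $(1+|y|)\Pi_t(x,y)\le Cp_t(x,y)$. The case
$y<-K(1+|x|)$ follows likewise from the second line of \eqref{eq:tp}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}

Write $p_t=p_t(x,\cdot)$, $m_t=m_t(x)$, $r=r(x)$ and $H(t)=\EE_x[h(X_t)]$. The
marginal densities will be
\begin{equation}\label{eq:q}
q_t:=p_t+\partial_yZ_t,\qquad Z_t:=u_1(t)\phi_t+u_2(t)\psi .
\end{equation}
The first bump $\phi_t$ follows the bulk of $p_t$, and carries the shift of the
mean caused by the change of drift. The second bump $\psi$ sits at the
threshold. It is used shortly before time $s$ to bring this shift back to zero.

\emph{Step 1: the two bumps.} Fix a smooth probability density $\phi$ supported
in $[-1,1]$, and put
\[
\phi_t(y):=t^{-1/2}\phi\big((y-m_t)/\sqrt t\big),\qquad
\beta(t):=\int f_\vt\,\partial_y\phi_t\vd y .
\]
The distributional derivative of $f_\vt$ is a bounded function plus finitely
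many bounded atoms. Hence $|\beta(t)|\le C/\sqrt t$.

Next we construct a smooth $\psi$, supported in $[r-\sqrt s,r+\sqrt s]$, with
\begin{equation}\label{eq:psi}
\int\psi=0,\qquad\int f_\vt\psi'=1,\qquad
\|\psi\|_\infty+\sqrt s\,\|\psi'\|_\infty\le C/B .
\end{equation}
It is a multiple of $\psi_0(y):=\psi_1((y-r)/\sqrt s)$. Here $\psi_1$ is a fixed
smooth function with support in $[-1,1]$, so small that the support of $\psi_0$
contains no other threshold when $s\le\bar\Delta$.
\begin{itemize}
\item If $f_\theta$ jumps at $r$, take $\psi_1$ even, with $\psi_1(0)=1$ and
$\int_0^\infty\psi_1=0$. Integration by parts gives
$\int f_\vt\psi_0'=f_\vt(r-)-f_\vt(r+)$.
\item Otherwise $f_\theta'$ jumps at $r$, by \eqref{eq:genuine}. Take $\psi_1$
odd, with $\int_0^\infty\psi_1=1$. Then
$\int f_\vt\psi_0'=\sqrt s\,(f_\vt'(r-)-f_\vt'(r+))$.
\end{itemize}
In both cases $|\int f_\vt\psi_0'|\ge cB$, by the choice of $\eta_0$. Dividing
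$\psi_0$ by this integral gives \eqref{eq:psi}. For an affine drift, the first
two requirements in \eqref{eq:psi} would be incompatible.

\emph{Step 2: the amplitudes.} Let $\omega$ be the probability density on
$[(1-\alpha)s,s]$ obtained from $\phi$ by an affine change of variable. Let
$J(t):=\exp\int_0^t\beta$, so that $c\le J\le C$. Set
\[
u_2(t):=-\omega(t)\,\frac{\int_0^sHJ}{\int_0^s\omega J},\qquad
u_1(t):=-\frac1{J(t)}\int_0^t(H+u_2)J .
\]
Both functions vanish at $0$ and at $s$, and
\begin{equation}\label{eq:ode}
\dot u_1+\beta u_1+u_2+H=0\qquad\text{on }(0,s].
\end{equation}
Since $\omega$ vanishes on $[0,s/2]$, we have
\begin{equation}\label{eq:ubounds}
|u_1(t)|\le CH^*t,\qquad|\dot u_1|+|u_2|\le\frac{CH^*}\alpha,\qquad
|\dot u_2|\le\frac{CH^*}{\alpha^2s}.
\end{equation}
Moreover $|m_t|+|\dot m_t|\le C(1+|x|)$, so that
\[
\|\partial_y\phi_t\|_\infty\le\frac Ct,\qquad
\|\partial_t\phi_t\|_1+\|f_\vt\partial_y\phi_t\|_1\le\frac{C(1+|x|)}t .
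\]
Combine these bounds with \eqref{eq:psi} and \eqref{eq:ubounds}, and recall that
$B$ and $s$ are bounded above. We obtain
\begin{equation}\label{eq:Z}
\|\partial_yZ_t\|_\infty+\|\partial_tZ_t\|_1+\|f_\vt\partial_yZ_t\|_1
\le\frac{C(1+|x|)H^*}{\alpha^2B\sqrt s}.
\end{equation}

\emph{Step 3: the volatility.} For $0<t\le s$ put
\[
G_t(y):=\int_{-\infty}^y\big(hp_t+\partial_tZ_t+f_\vt\partial_yZ_t\big)(z)\vd z .
\]
The integral over the whole line is $H+\dot u_1+\beta u_1+u_2$, which vanishes
by \eqref{eq:ode}. So, up to its sign, $G_t(y)$ is the integral of the same
function over $S=S_t(x,y)$. By \eqref{eq:tail2}, the term $hp_t$ contributes at
most $C(1+|x|)|\vt-\theta|\,p_t(y)$.

The other two terms contribute nothing, and $\partial_yZ_t(y)=0$, unless $S$
contains a point $z$ of the support of $Z_t$. At such a point
$\Pi_t(x,z)\ge c\,\Pi^*$. This follows from Lemma~\ref{lem:cross}.i) for the
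first bump. For the second it follows from the definition of $\Pi^*$, because
$u_2$ vanishes before time $(1-\alpha)s$. Since $z\in S$, we have
$\Pi_t(x,y)\ge\Pi_t(x,z)$, and \eqref{eq:tail1} gives
$p_t(y)\ge c\,\Pi^*/\sqrt s$. Together with \eqref{eq:Z} and \eqref{eq:cond},
this shows that on the whole line
\[
|G_t|+|\partial_yZ_t|
\le C(1+|x|)\Big(|\vt-\theta|+\frac{H^*}{\alpha^2B\,\Pi^*}\Big)p_t
\le\frac{C\eta}{C_0}\,p_t .
\]
For large $C_0$, it follows that $p_t/2\le q_t\le2p_t$, and that
\begin{equation}\label{eq:v}
v(t,y):=\frac{2\sigma(y)^{-2}G_t(y)-\partial_yZ_t(y)}{q_t(y)},
\qquad v(0,y):=0,
\end{equation}
satisfies $|v|\le\eta$.

\emph{Step 4: the process.} Each $q_t$ is a probability density, and
$q_s=p_s$. For $t\le s/2$ we have $\|\partial_yZ_t\|_1\le CH^*\sqrt t$. Thus
$t\mapsto q_t$ is weakly continuous on $[0,s]$, with $q_0=\delta_x$. For
$F\in C_c^2(\RR)$, It\^o's formula for the reference process and \eqref{eq:q}
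give
\[
\frac{\mathrm d}{\mathrm dt}\int Fq_t
=\int\Big(f_\theta F'+\frac12\sigma^2F''\Big)p_t-\int F'\partial_tZ_t .
\]
By \eqref{eq:v} and the definition of $G_t$,
\[
\tfrac12\sigma^2(1+v)q_t=\tfrac12\sigma^2p_t+G_t,\qquad
f_\vt q_t=f_\theta p_t-\partial_tZ_t+\partial_yG_t .
\]
Since $\int(F'\partial_yG_t+F''G_t)=0$, we conclude that
\[
\frac{\mathrm d}{\mathrm dt}\int Fq_t
=\int\Big(f_\vt F'+\frac12\sigma^2(1+v)F''\Big)q_t .
\]
That is, $q$ solves the forward equation of \eqref{eq:model}.

The superposition principle \cite[Theorem~2.5]{Trevisan} states the following.
Suppose that a weakly continuous curve of probability measures on $\RR^n$
solves a forward equation with Borel, possibly degenerate, coefficients, and
that these are integrable in space and time against the curve. Then the
associated martingale problem has a solution with these marginals. Here the
integrability follows from $q_t\le2p_t$ and \eqref{eq:mom}. We obtain a weak
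solution of \eqref{eq:model}, started at $x$, whose law at time $s$ is
$q_s=p_s(x,\cdot)$.

Finally, $q$ and $v$ are jointly Borel in $(x,s,t,y)$. Given $\nu$, apply the
superposition principle in $\RR^3$ to the curve
$\nu(\mathrm dx,\mathrm ds)\,q_{t\wedge s}(\mathrm dy)$, $t\in[0,\bar\Delta]$.
The coordinates $x$ and $s$ are frozen, and the coefficients are set to zero
after time $s$. Conditioning the resulting solution on its initial value gives
a measurable family of solutions for $\nu$-almost all $(x,s)$
\cite[Proposition~2.8]{Trevisan}. Their terminal laws are $p_s(x,\cdot)$, by
disintegration of the marginal at time $\bar\Delta$. \qed

\end{document}
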